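\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\begin{document}
\title{Near-Optimal Regret for Influence Maximization\\ in Evolving Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Influence Maximization (IM) asks for $K$ seed users whose word of mouth reaches the largest audience. In evolving IM, the campaign is repeated for $R$ trials while the network grows, and every edge weight follows a Gaussian random walk whose step variance decays like $(\text{age})^{-k}$. The regret bound of Wu et al.\ for this model covers forests and grows like $R^{\max\{1/2,\,1-k/4\}}$. We show that the correct exponent is $\max\{0,\,1-k/2\}$, on arbitrary directed networks.

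The rate is attained by posterior sampling, and its analysis has three components: (1) a stopped cascade that linearizes the influenced size on any graph; (2) a maximal inequality showing that costly near-ties between seed sets are rare; (3) a change of measure that carries both estimates across drifting weights. Consider a network with $m$ edges that grows $J$ times and in which a seed set can reach at most $L$ users. The regret against the exact optimum is $\tilde O(KLm(J+R^{1-k/2}))$ for $k\le1$ and $\tilde O(KLmJ)$ for $k\ge2$. For $1<k<2$ the drift term carries an extra factor $J^{(k-1)/2}$. Lower bounds with a single seed show that both $LmR^{1-k/2}$ and $LmJ$ are unavoidable.
\end{abstract}

\section{Introduction}

Viral marketing gives a product to a few users and relies on their contacts to spread it. Choosing these users is the Influence Maximization (IM) problem of Kempe et al.\ \cite{KKT}. In practice the activation probabilities are unknown and must be learnt from earlier campaigns. Meanwhile new users arrive, and existing relations strengthen or fade.

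Wu et al.\ \cite{Wu} formulated evolving IM ({\bf EIM}) to capture these effects. Their network grows over $R$ trials, and each weight performs a Gaussian random walk with step variance $\Sigma_0/(\text{age})^k$. Their main result \cite[Theorem 2]{Wu} bounds the scaled regret of a UCB method by $O(\sqrt{mR\ln R})$, where $m$ is the final number of edges. The proof models the network as a forest. It yields $\tilde O(C_*\sqrt{mR})$ for $k>2$ and $\tilde O(C_*\sqrt m\,R^{1-k/4})$ for $k<2$, where $C_*\le L\sqrt m$ is a network parameter and $L$ bounds the reach of a seed set.

{\bf This paper determines the true growth rate of the regret in EIM.} The bound above charges every estimation error in full. However, an error only matters when two seed sets are nearly tied, and random weights are seldom near a tie. Three obstacles stand between this observation and a proof.
(1) Outside forests, the influenced size is a high-degree polynomial, and adding up its errors edge by edge loses powers of $m$.
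(2) The gap between the two best seed sets can be exponentially small in the network size with high probability, so averaging a gap-dependent bound is not enough.
(3) The ties move as the weights drift, and the learner's exploration is correlated with their positions.

We analyze {\bf Evo-PS}, the posterior sampling rule \cite{Thompson} applied to {\bf EIM}, and remove the obstacles in turn.

(1) We stop a cascade once it has met too much uncertainty. This controls the second derivatives of the influenced size on any graph (Section \ref{sec:size}).

(2) For each edge we weigh the inverse gap by the change of slope that a tie causes. The result is dominated by a Hardy--Littlewood maximal function and has polylogarithmic mean (Section \ref{sec:seeds}).

(3) We measure ties at the start of a block of trials, and transfer triggering probabilities across the block at a cost quadratic in the drift (Section \ref{sec:perf}).

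Table \ref{tab} compares the rates. Theorem \ref{thm:main} concerns the regret against the exact optimum. Theorem \ref{thm:scaled} gives the same exponent for the scaled regret of \cite{Wu}, with a standard approximation oracle and no dependence on how often the network grows. Theorem \ref{thm:drift} shows that the exponent cannot be lowered. Theorem \ref{thm:growth} shows that each growth step can cost $\Omega(Lm)$ in exact regret, even if it adds a single edge.

\begin{table}[h]
\centering
\caption{Dependence of the regret on $R$, omitting logarithms and network parameters}\label{tab}
\begin{tabular}{l|c|c|c}\hline
{\bf Result}&{\bf Networks}&$0<k<2$&$k>2$\\\hline
Wu et al.\ \cite{Wu}&forests&$R^{1-k/4}$&$R^{1/2}$\\
Gap-free bound of \cite{CWZZ}, applied to this drift&arbitrary&$R^{1-k/6}$&$R^{1/2}$\\
Theorems \ref{thm:main} and \ref{thm:scaled}&arbitrary&$R^{1-k/2}$&$1$\\
Theorem \ref{thm:drift} (lower bound, exact regret)&already forests&$R^{1-k/2}$&--\\\hline
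\end{tabular}
\end{table}

\section{Related Works}

\subsection{Learning Static Influences}
With known weights, IMM \cite{IMM} finds a $(1-1/\mathrm e-\varepsilon)$-approximate seed set with high probability in near-linear time. With unknown constant weights, IM is a combinatorial bandit with triggered arms, for which $\tilde O(\sqrt R)$ and gap-dependent bounds are known \cite{Wen,WangChen,Liu}. Bounding derivatives by triggering probabilities, as we do throughout, comes from \cite{Wen,WangChen}.

For independent arms drawn from a prior, Lai \cite{Lai} and Atsidakou et al.\ \cite{Ats} obtain Bayesian regret $O(\log^2R)$ by integrating over the gaps. The rarity of near-ties in random combinatorial problems underlies the isolation lemma \cite{MVV} and its use in smoothed analysis \cite{BV}. Like those works, our Lemma \ref{lem:ties} varies one coordinate at a time.

\subsection{Learning Dynamic Influences}
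Chen et al.\ \cite{CWZZ} allow the means of triggered arms to change arbitrarily with total variation $V$. They obtain $\tilde O(V^{1/3}R^{2/3}+\sqrt R)$, and a gap-dependent bound of order $\sqrt{VR}$. In {\bf EIM} with $k<2$, $V$ has order $R^{1-k/2}$, so these become $R^{1-k/6}$ and $R^{1-k/4}$. Min and Russo \cite{MinRusso} bound the per-trial regret of posterior sampling by the square root of an entropy rate. Slivkins and Upfal \cite{SU} study independent arms whose means are reflected Brownian motions. We take from them the reflecting boundary and the view that regret accumulates near ties.

We also borrow the symmetry argument of Russo and Van Roy \cite{RVR}, the device of absorbing part of a bound into the regret itself \cite{ZS}, and a Hellinger change of measure as in \cite{FKQR}. That a slightly smaller approximation factor can sharply reduce regret is also known; see, e.g., \cite{Quinn}.

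The closest work is \cite{Wu}, whose model we now state.

\section{Evolving Influence Maximization}

\subsection{Problem Formulation}
An evolving network is a sequence of directed graphs $G_0\subseteq\dots\subseteq G_R$, with $G_r=(V_r,E_r)$ and $|V_0|\ge K$. Every change adds at least one edge. The sequence is arbitrary but fixed in advance. A random growth rule that is independent of weights and cascades, such as preferential attachment, is covered by conditioning.

Trial $r$ is a \emph{growth trial} if $r=1$ or $G_r\ne G_{r-1}$, and \emph{ordinary} otherwise. Let $n=|V_R|\ge2$ and $m=|E_R|\ge1$, and let $J\le m+1$ be the number of growth trials. Let $L\le n$ be the largest number of nodes reachable from $K$ nodes of $G_R$.

In trial $r$ the learner knows $G_0,\dots,G_{r-1}$ and selects $S_r\subseteq V_{r-1}$ with $|S_r|=K$. An Independent Cascade then runs on $G_r$: each edge $e$ is \emph{live} independently with probability $w_{e,r}$, and the nodes reachable from $S_r$ along live edges are influenced. An edge is \emph{triggered} if its tail is influenced, and the learner sees which triggered edges are live. We write $\mathcal F_r$ for the history before trial $r$, and $I_r(S)$ for the expected influenced size of $S$ given the weights.

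\begin{definition}
(Evolving weights.) Fix known parameters $\overline w_0\in[0,1]$, $\Sigma_0,h\in(0,1]$ and $k>0$. Let $r_e$ be the first trial $r\ge1$ with $e\in E_r$. A \emph{drifting} edge has
\[
x_{e,r_e}\sim\mathcal N(\overline w_0,\Sigma_0),\qquad x_{e,r+1}-x_{e,r}\sim\mathcal N(0,\sigma_{e,r}^2),\qquad \sigma_{e,r}^2=\frac{\Sigma_0}{(r-r_e+1)^k},
\]
with all initial values and increments independent. Its weight is this walk reflected into $[0,h]$, namely $w_{e,r}=\mathrm{dist}(x_{e,r},2h\mathbb Z)$. A \emph{fixed} edge has a known constant weight in $[0,1]$.
\end{definition}

{\bf Remark.} The walk is that of \cite{Wu}, which does not specify what happens when it leaves $[0,1]$. Reflection keeps the weights valid probabilities. A cap $h<1$ and fixed edges are optional: the upper bounds hold with or without them, and we indicate where the lower bounds use them.

\begin{definition}
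(Regret.) For $\beta\in(0,1]$, the scaled regret is
\[
\Reg_\beta=\E\sum_{r=1}^R\Big(\max_{S\subseteq V_{r-1},|S|=K}I_r(S)-\frac1\beta I_r(S_r)\Big),
\]
where the expectation includes the weights. The \emph{exact regret} is $\Reg=\Reg_1$. It is at least $\Reg_\beta$ for every $\beta$.
\end{definition}

\subsection{Overview of Evo-PS}
In trial $r$, {\bf Evo-PS} performs three steps.

(1) For each drifting edge of $G_{r-1}$, draw $\tilde w_e$ independently from the law of $w_{e,r}$ given $\mathcal F_r$.

(2) Call an offline IM oracle on $G_{r-1}$ with weights $\tilde w$, and seed its output.

(3) Update the posterior of each edge by Bayes' rule.

The algorithm does not predict the growth of the network. An oracle has \emph{ratio} $\alpha$ if on every input its output has, in expectation, at least $\alpha$ times the optimal influenced size. It is \emph{near-exact} if in trial $r$ its expected shortfall from the optimum is at most $1/r$.

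{\bf Complexity.} Each trial makes one oracle call. IMM is a polynomial-time oracle for every $K$. For constant $K$, a near-exact oracle also runs in polynomial time, by simulating every seed set. Appendix \ref{app:impl} implements the sampling step in polynomial time.

{\bf Notation.} We put
\[
\delta=\frac1{2mnR},\qquad\lambda=\ln\frac1\delta,\qquad q=3K\lambda,\qquad\theta=\frac1{36q},\qquad\phi=\frac1h+\frac1{\sqrt{\Sigma_0}}.
\]
Outside Section \ref{sec:lower}, $C$ and $\lesssim$ denote absolute constants. The symbol $\tilde O$ hides $\phi$ and powers of $\lambda$.

Weight vectors and sums over $e$ are indexed by the drifting edges of the current graph. Under weights $y$, let $f_S(y)$ be the expected influenced size of $S$ \emph{divided by $L$}, and let $p_{S,e}(y)$ be the probability that $e$ is triggered. Both are multilinear, with values in $[0,1]$ on the unit cube. Making $e$ live never hurts, and it matters only if $e$ is triggered, which does not depend on the state of $e$. Hence
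\begin{equation}\label{eq:tpm}
0\le\partial_ef_S\le p_{S,e}.
\end{equation}
Every multilinear $Q$ that is nonnegative on the cube satisfies
\begin{equation}\label{eq:rel}
|\partial_eQ(y)|\le Q|_{y_e=0}+Q|_{y_e=1}\le\frac{Q(y)}{\min\{y_e,1-y_e\}}.
\end{equation}

\section{Learning Evolving Influences}

We first record what the prior and the feedback say about a single edge. Closeness of a weight $z\in[0,h]$ to the boundary is measured by
\[
\iota(z)=\frac1{\max\{\delta,\min(z,h-z)\}}\ge1 .
\]

\begin{lemma}\label{lem:prior}
(a) Each $w_{e,r}$ has a density on $[0,h]$ lying between $\phi_0=(2\pi\Sigma_0)^{-1/2}\mathrm e^{-h^2/(2\Sigma_0)}$ and $\phi$. Moreover $\E\,\iota(w_{e,r})\lesssim\phi\lambda$.

(b) Given $\mathcal F_r$, the walks of different edges are independent.
\end{lemma}

{\bf Confidence intervals.} These are used only in the analysis. Fix an edge $e$ and a deterministic interval $T$ of trials, called a \emph{block}, whose first trial is $t\ge r_e$. Put
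\[
d_e^2=6\lambda\sum_{s\in T}\sigma_{e,s}^2 .
\]
For $r\in T$, let $N$ be the number of trials in $[t,r)$ that triggered $e$, and let $\hat w$ be the fraction of them in which $e$ was live. If $N=0$, set $B_{e,r}=[0,h]$. Otherwise let $B_{e,r}$ consist of the points of $[0,h]$ within $2d_e+\sqrt{2\lambda/N}$ of $\min(\hat w,h)$. Denote its length by $\rho_{e,r}$.

\begin{lemma}\label{lem:conf}
(a) Fix $r$ and, for each $e$, a block $T_e\ni r$ with first trial $t_e$. With probability at least $1-\delta$, all $e$ and all $s\in T_e$ satisfy $|x_{e,s}-x_{e,t_e}|\le d_e$ and $w_{e,s}\in B_{e,r}$.

(b) For every block $T$ of $e$ and every nonnegative function $\psi$ of the walks,
\[
\E\sum_{r\in T}\psi\,p_{S_r,e}(w_r)\,\rho_{e,r}^2\lesssim(\lambda^2+|T|d_e^2)\,\E\psi .
\]
\end{lemma}

Blocks will be chosen by the following rule.

\begin{lemma}\label{lem:split}
Let $z_s\in[0,1]$ be nonincreasing on an interval of trials. The interval can be split into $O(\lambda+\sum_sz_s)$ blocks $T$, each with $|T|\sum_{s\in T}z_s^2\le1$.
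\end{lemma}

The three lemmas are proved in Appendix \ref{app:learn}.

\section{Estimating Influenced Size}\label{sec:size}

We now turn errors in the weights into errors in the influenced size. Fix a graph and a box $B=\prod_eB_e$ of closed intervals $B_e\subseteq[0,h]$. Let $\rho_e$ be the length of $B_e$, let $v_e$ be its distance from $\{0,h\}$, and put
\[
\omega_e=\frac{\rho_e^2}{\max\{v_e,\rho_e\}}\qquad(\omega_e=0\text{ if }\rho_e=0).
\]
A drifting edge is \emph{tame} if $0<\rho_e\le v_e$ and $\omega_e\le\theta$, and \emph{wild} otherwise. Thus tame edges have $\omega_e=\rho_e^2/v_e$, and wild edges have $\omega_e\ge\theta\rho_e$. For a vector $a$ we use the seminorm
\[
|a|_B^2=\sum_{e\text{ tame}}\rho_e^2a_e^2 .
\]

\begin{definition}\label{def:stop}
(Stopped cascade.) Give each edge an independent uniform $U_e\in[0,1]$. Starting from $S$, repeatedly take the first unexamined edge $e$, in a fixed order, whose tail is influenced.
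\begin{itemize}
\item If $e$ is tame and examining it would raise the total $\omega$ of the examined tame edges above $\theta$, abort without examining it. Otherwise a tame $e$ is examined, and is live when $U_e\le y_e$.
\item If $e$ is wild, abort when $U_e\in B_e$. Otherwise $e$ is live when $U_e<\min B_e$.
\item If $e$ is fixed, it is live when $U_e$ is at most its weight.
\end{itemize}
The \emph{cost} of a run is $\theta$ if it aborts, and the total $\omega$ of its examined tame edges otherwise. Let $A_S(y)$ be the expected cost.
\end{definition}

For $y\in B$, the stopped cascade agrees with the true one until it aborts. The function $A_S$ depends only on the tame coordinates. It is multilinear, with values in $[0,\theta]$ on the whole cube. The next lemma shows that it controls every nonlinear effect.

\begin{lemma}\label{lem:stop}
We can write $f_S=F_S+D_S$, where $F_S$ is multilinear and depends only on the tame coordinates, so that at every point of $B$,
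\begin{gather}
A_S\le\sum_ep_{S,e}\,\omega_e,\qquad|\nabla A_S|_B\le\sqrt\theta\,A_S,\label{eq:A}\\
\sum_{e,e'}\rho_e^2\rho_{e'}^2(\partial_e\partial_{e'}F_S)^2\le A_S^2,\label{eq:hess}\\
0\le D_S\le36q\,A_S,\qquad|\nabla D_S|_B\le12\sqrt q\,A_S.\label{eq:D}
\end{gather}
Furthermore, if a set $U$ of edges has $p_{S,e}\le\bar p$ at that point for all $e\in U$, then the gradient restricted to $U$ satisfies
\begin{equation}\label{eq:rare}
|\mathbf 1_U\nabla f_S|_B\le\sqrt{\bar pA_S}+12\sqrt q\,A_S .
\end{equation}
\end{lemma}

Independent errors therefore add in squares, as they would for a linear function.

\begin{lemma}\label{lem:conc}
Let $W\in B$ have independent coordinates, and let $u\in B$ satisfy $u_e=\E W_e$ for every tame $e$. With probability at least $1-\delta$, the following hold for all seed sets $S,S'$, where $g=f_S-f_{S'}$:
\begin{align}
|g(W)-g(u)|&\lesssim\sqrt q\,|\nabla g(u)|_B+q\big(A_S(u)+A_{S'}(u)\big),\label{eq:val}\\
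|\nabla f_S(W)-\nabla f_S(u)|_B&\lesssim\sqrt q\,A_S(u).\label{eq:grad}
\end{align}
\end{lemma}

The last lemma of this section handles the boundary and compares two weight vectors.

\begin{lemma}\label{lem:change}
(a) If $y_e\in B_e$, then $\omega_e\le2\delta+2\rho_e^2\iota(y_e)$.

(b) If $Q$ is multilinear with values in $[0,1]$ on the cube, and $y,y'$ have coordinates in $[0,h]$, then
\[
Q(y)\le2Q(y')+4\sum_e\big(\delta+(y_e-y_e')^2\iota(y_e)\big).
\]
\end{lemma}

Lemmas \ref{lem:stop}, \ref{lem:conc} and \ref{lem:change} are proved in Appendices \ref{app:stop}, \ref{app:conc} and \ref{app:change}.

\section{Evolving Seeds Selection}\label{sec:seeds}

\subsection{Seeds Selection: Loss in One Trial}
The loss of {\bf Evo-PS} can be charged to those edges that matter more to the selected seeds than to the ideal ones. Positive parts of vectors are taken coordinatewise.

\begin{lemma}\label{lem:trial}
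Let $r$ be ordinary, and let $t\le r$ satisfy $G_t=G_r$. Let $B$ be a box determined by $\mathcal F_r$ with $\Pr(w_t\in B)\ge1-\delta$. Put $S=S_r$, and let $S^*$ be the output of an independent run of the oracle on $w_r$. Then
\[
\E[f_{S^*}(w_t)-f_S(w_t)]\lesssim\sqrt q\;\E\big|(\nabla f_S(w_t)-\nabla f_{S^*}(w_t))_+\big|_B+q\,\E A_S(w_t)+\delta .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:prior}(b), the coordinates of $w_t$ are independent given $\mathcal F_r$ and the event $w_t\in B$. Let $u$ be their mean under this conditioning, or any point of $B$ if the event has conditional probability zero. By Lemma \ref{lem:conc}, there is an event $\mathcal G$ of probability at least $1-2\delta$ on which (\ref{eq:val}) and (\ref{eq:grad}) hold with $W=w_t$. With $C$ the constant in (\ref{eq:val}), define
\[
Y(S,S')=\min\big\{2,\;C\sqrt q\,|(\nabla f_S(u)-\nabla f_{S'}(u))_+|_B+CqA_S(u)\big\}.
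\]
Since $|a|_B\le|a_+|_B+|(-a)_+|_B$ and $0\le f\le1$,
\[
f_{S^*}(w_t)-f_S(w_t)\le f_{S^*}(u)-f_S(u)+Y(S,S^*)+Y(S^*,S)+2\cdot\mathbf 1_{\mathcal G^c}.
\]
Given $\mathcal F_r$, the sets $S$ and $S^*$ are independent and identically distributed, while $u$ and the function $Y$ are determined. So the left side has mean at most $2\E Y(S,S^*)+4\delta$. On $\mathcal G$, Inequality (\ref{eq:grad}) gives
\[
Y(S,S^*)\lesssim\sqrt q\,|(\nabla f_S(w_t)-\nabla f_{S^*}(w_t))_+|_B+qA_S(u)+qA_{S^*}(u),
\]
and off $\mathcal G$ we have $Y\le2$. By symmetry, $\E A_{S^*}(u)=\E A_S(u)$. Finally, $S$ is independent of $w_t$ given $\mathcal F_r$, so multilinearity gives
\[
\E[A_S(w_t)\mid\mathcal F_r,S]\ge\Pr(w_t\in B\mid\mathcal F_r)\,A_S(u).
\]
Thus $\E A_S(u)\le\E A_S(w_t)+\theta\delta$, and the lemma follows.
\end{proof}

\subsection{Seeds Selection: Rarity of Costly Ties}
Let $\Delta_S(y)=\max_{S'}f_{S'}(y)-f_S(y)$, where seed sets range over the $K$-subsets of the nodes of the current graph.

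\begin{definition}\label{def:kappa}
(Tie index.) The tie index of edge $e$ at $y$ is
\[
\kappa_e(y)=\iota(y_e)+\max_{S,S'}\frac{(\partial_ef_S(y)-\partial_ef_{S'}(y))_+^2}{(\partial_ef_S(y)+\delta)\,(\Delta_S(y)+\Delta_{S'}(y)+\delta)} .
\]
\end{definition}

A tiny gap contributes little if the two seed sets depend on $e$ in almost the same way. For this reason the following bound does not involve the number of seed sets.

\begin{lemma}\label{lem:ties}
For every trial $t$ and every drifting edge $e$ of $G_t$, we have $\E\kappa_e(w_t)\lesssim\phi\lambda^2$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:prior}(a) handles $\iota$. Fix all weights except $y_e=x$, and denote the second term by $\kappa(x)$. Each $f_S$ is an affine function of $x$ with slope $a_S\in[0,1]$. Extend these functions to $\mathbb R$, and let $b(x)\in[0,1]$ be the right derivative of their maximum. Let $\mu$ be the Stieltjes measure of the nondecreasing function $\ln(b+\delta)$. Its mass is at most $\ln(1+1/\delta)\le2\lambda$.

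Take $S,S'$ with $\gamma=a_S-a_{S'}>0$, and put $s=4(\Delta_S+\Delta_{S'}+\delta)/\gamma$, with the gaps evaluated at $x$. By convexity of the maximum,
\[
b(x+s)\ge a_S-\frac{\Delta_S}s\ge a_S-\frac\gamma4,\qquad b(x-s)\le a_{S'}+\frac{\Delta_{S'}}s\le a_S-\frac{3\gamma}4 .
\]
Therefore
\[
\frac{\mu([x-s,x+s])}{2s}\ge\frac1{2s}\cdot\frac{\gamma/2}{a_S+\delta}=\frac{\gamma^2}{16(a_S+\delta)(\Delta_S+\Delta_{S'}+\delta)} .
\]
So $\kappa\le16\mu^*$, where $\mu^*(x)=\sup_{s>0}\mu([x-s,x+s])/(2s)$. The Hardy--Littlewood inequality \cite[Theorem 7.4]{Rudin} states that $\{\mu^*>z\}$ has Lebesgue measure at most $3\mu(\mathbb R)/z$. Since also $\kappa\le1/\delta$,
\[
\int_0^h\kappa(x)\,dx\le1+\int_1^{1/\delta}\frac{96\lambda}z\,dz=1+96\lambda^2 .
\]
The weight $w_{e,t}$ is independent of the others and has density at most $\phi$, which finishes the proof.
\end{proof}

\section{Performance Analysis of Evo-PS}\label{sec:perf}

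\subsection{Exact Regret}

\begin{theorem}\label{thm:main}
On every evolving network, {\bf Evo-PS} with a near-exact oracle satisfies
\[
\Reg\lesssim K\phi\lambda^6\,Lm\cdot
\begin{cases}
J+R^{1-k/2},&0<k\le1,\\
J+J^{(k-1)/2}R^{1-k/2},&1<k<2,\\
J,&k\ge2.
\end{cases}
\]
\end{theorem}

\begin{proof}
The proof has five steps.

{\bf 1. Blocks.}
The growth trials cut $\{1,\dots,R\}$ into $J$ stretches, each beginning with a growth trial. On a stretch the graph is constant, and $z_s=(\frac1m\sum_e\sigma_{e,s}^2)^{1/2}\le1$ is nonincreasing. Lemma \ref{lem:split} splits the stretches into $O(J\lambda+\sum_sz_s)$ blocks, common to all edges, each with
\begin{equation}\label{eq:block}
|T|\sum_ed_e^2\le6\lambda m .
\end{equation}
Fix a block $T$ with first trial $t$. Abbreviate $\Delta_S=\Delta_S(w_t)$, $\kappa_e=\kappa_e(w_t)$ and $a^S=\nabla f_S(w_t)$, and put
\[
X=m\delta+\sum_e(d_e^2+\delta)\kappa_e .
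\]
By Definition \ref{def:kappa} and (\ref{eq:tpm}), all $S,S'$ and $e$ satisfy
\begin{equation}\label{eq:key}
(a^S_e-a^{S'}_e)_+^2\le\kappa_e\,(p_{S,e}(w_t)+\delta)\,(\Delta_S+\Delta_{S'}+\delta).
\end{equation}
In Steps 2 and 3 we fix an ordinary trial $r\in T$.

{\bf 2. Effect of the drift.}
Condition on $x_t$ and on the event that $|x_{e,r}-x_{e,t}|\le d_e$ for all $e$, which has probability at least $1-\delta$. Then $w_r$ has independent coordinates in the box $B'$ with sides
\[
B'_e=[w_{e,t}-d_e,\,w_{e,t}+d_e]\cap[0,h].
\]
If $e$ is tame for $B'$, then $B'_e$ avoids $\{0,h\}$, so the reflection is affine on the range of $x_{e,r}$. By symmetry of the increment, $w_{e,r}$ then has mean $w_{e,t}$. Hence Lemma \ref{lem:conc} applies to $B'$ with $u=w_t$.

For this box, (\ref{eq:A}) and Lemma \ref{lem:change}(a) give $A_S(w_t)\lesssim X$ for all $S$. Applying (\ref{eq:key}) in both orders gives $|a^S-a^{S'}|_{B'}^2\lesssim X(\Delta_S+\Delta_{S'}+\delta)$. So with probability at least $1-2\delta$, every $g=f_S-f_{S'}$ satisfies
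\[
|g(w_r)-g(w_t)|\lesssim\sqrt{qX(\Delta_S+\Delta_{S'}+\delta)}+qX .
\]
By the AM--GM inequality, the random variable
\[
\Xi=\max_{S,S'}\Big\{\big|(f_S-f_{S'})(w_r)-(f_S-f_{S'})(w_t)\big|-\tfrac12(\Delta_S+\Delta_{S'})\Big\}\in[0,2]
\]
therefore has $\E\Xi\lesssim q\E X$.

From now on $S=S_r$, and $S^*$ is as in Lemma \ref{lem:trial}. Let $\chi=\Delta_{S^*}(w_r)$, so that $\E\chi\le1/r$. Comparing $S^*$ with a set that is optimal at $w_t$ gives $\Delta_{S^*}-\chi\le\frac12\Delta_{S^*}+\Xi$. Comparing $S^*$ with $S$ gives
\[
\Delta_S(w_r)-\chi\le\Delta_S-\Delta_{S^*}+\tfrac12(\Delta_S+\Delta_{S^*})+\Xi .
\]
Hence
\begin{equation}\label{eq:transfer}
\Delta_{S^*}\le2\Xi+2\chi,\qquad\Delta_S(w_r)\le\tfrac32\Delta_S+\Xi+\chi .
\end{equation}

{\bf 3. Effect of the estimation error.}
Now take $B=\prod_eB_{e,r}$, and put
\[
p_e=p_{S,e}(w_r),\qquad Z_r=\sum_e\kappa_e\,p_e\,\rho_{e,r}^2 .
\]
We bound the terms of Lemma \ref{lem:trial} on the event of Lemma \ref{lem:conf}(a). There $w_t,w_r\in B$, and Lemma \ref{lem:change}(b) gives
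\begin{equation}\label{eq:com}
Q(w_t)\le2Q(w_r)+4X
\end{equation}
for every multilinear $Q$ with values in $[0,1]$. Take $Q=A_S$, and then use (\ref{eq:A}) at $w_r$ and Lemma \ref{lem:change}(a) at $w_t$. This yields
\[
A_S(w_t)\lesssim Z_r+X .
\]
Let $U=\{e:p_{S,e}(w_t)>4p_e\}$. For $e\in U$, Inequality (\ref{eq:com}) with $Q=p_{S,e}$ forces $p_{S,e}(w_t)\le8X$. Since $(a^S-a^{S^*})_+\le a^S$, Inequality (\ref{eq:rare}) gives
\[
\sqrt q\,|\mathbf 1_U(a^S-a^{S^*})_+|_B\le\sqrt{8qXA_S(w_t)}+12qA_S(w_t)\lesssim q(Z_r+X).
\]
For the other edges, (\ref{eq:key}) gives
\[
|\mathbf 1_{U^c}(a^S-a^{S^*})_+|_B^2\le(4Z_r+X)(\Delta_S+\Delta_{S^*}+\delta).
\]
Off the event, the seminorm is at most $\sqrt m$ and $A_S\le\theta$. This contributes $O(\sqrt{qm}\,\delta)=O(q\E X)$ in expectation.

The left side of Lemma \ref{lem:trial} equals $\E[\Delta_S-\Delta_{S^*}]$. So the AM--GM inequality gives
\[
\E[\Delta_S-\Delta_{S^*}]\le\tfrac12\E[\Delta_S+\Delta_{S^*}]+Cq\,\E[Z_r+X].
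\]
Thus $\E\Delta_S\le3\E\Delta_{S^*}+2Cq\,\E[Z_r+X]$. Together with (\ref{eq:transfer}), this shows
\begin{equation}\label{eq:one}
\E\Delta_{S_r}(w_r)\lesssim q\,\E[Z_r+X]+1/r .
\end{equation}

{\bf 4. Regret of one block.}
The index $\kappa_e$ is a function of the walks and is the same throughout $T$. So Lemma \ref{lem:conf}(b) applies with $\psi=\kappa_e$. Using Lemma \ref{lem:ties}, (\ref{eq:block}) and $mR\delta\le1$,
\[
\sum_{r\in T}\E[Z_r+X]\lesssim\phi\lambda^2\Big(m\lambda^2+|T|\sum_ed_e^2\Big)\lesssim\phi\lambda^4m .
\]
An ordinary trial has regret $L\Delta_{S_r}(w_r)$, and a growth trial has regret at most $L$. Summing (\ref{eq:one}) over all blocks gives
\begin{equation}\label{eq:general}
\Reg\lesssim K\phi\lambda^5Lm\Big(J\lambda+\sum_rz_r\Big).
\end{equation}

{\bf 5. Conclusion.}
Put $\mu_r=\frac1m\sum_e(r-r_e+1)^{-1}$, so that $\sum_r\mu_r\le1+\ln R\le2\lambda$. If $k\le1$, then $z_r^2\le R^{1-k}\mu_r$, and the Cauchy--Schwarz inequality gives $\sum_rz_r\le\sqrt{2\lambda}\,R^{1-k/2}$.

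If $k>1$, let $j_r$ be the position of $r$ in its stretch. Every edge has $r-r_e+1\ge j_r$. So $z_r^2\le j_r^{1-k}\mu_r$, and
\[
\sum_rz_r\le\Big(2\lambda\sum_rj_r^{1-k}\Big)^{1/2}.
\]
We have $\sum_r1/j_r\le2J\lambda$. Hence $\sum_rj_r^{1-k}$ is at most $2J\lambda$ for $k\ge2$. For $1<k<2$ it is at most $(2J\lambda)^{k-1}R^{2-k}$, by H\"older's inequality. Substituting into (\ref{eq:general}) proves the theorem.
\end{proof}

\subsection{Scaled Regret}
With a little slack in the approximation ratio, the tie index is not needed and $J$ disappears from the bound.

\begin{theorem}\label{thm:scaled}
Let {\bf Evo-PS} use an oracle of ratio $\alpha$. For every $\varepsilon\in(0,1]$, with $\beta=\alpha/(1+\varepsilon)$,
\[
\Reg_\beta\lesssim\frac{K\phi\lambda^5}{\alpha\varepsilon}\,Lm\,R^{\max\{0,1-k/2\}} .
\]
\end{theorem}

\begin{proof}
Write $\Gamma=R^{\max\{0,1-k/2\}}$, so that $\sum_s\sigma_{e,s}\le\sum_{j\le R}j^{-k/2}\le2\lambda\Gamma$. By Lemma \ref{lem:split} with $z_s=\sigma_{e,s}$, each edge has its own partition of $[r_e,R]$ into $O(\lambda\Gamma)$ blocks with $|T|d_e^2\le6\lambda$.

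For an ordinary trial $r$, take $B=\prod_eB_{e,r}$, $S=S_r$ and $\Omega_r=\sum_ep_{S,e}(w_r)\omega_e\le m$. If $w_r\in B$, then (\ref{eq:tpm}), (\ref{eq:rel}) and (\ref{eq:A}) give
\[
|\nabla f_S(w_r)|_B^2\le f_S(w_r)\,\Omega_r,\qquad A_S(w_r)\le\Omega_r .
\]
Lemma \ref{lem:trial} with $t=r$ and the AM--GM inequality now yield
\[
\alpha\,\E\max_{S'}f_{S'}(w_r)\le\E f_{S^*}(w_r)\le(1+\varepsilon)\E f_S(w_r)+\frac{Cq}\varepsilon(\E\Omega_r+m\delta).
\]
On the event of Lemma \ref{lem:conf}(a), we have $\omega_e\le2\delta+2\rho_{e,r}^2\iota(w_{e,t_e})$. Apply Lemma \ref{lem:conf}(b) with $\psi=\iota(w_{e,t_e})$. Each block of each edge then contributes $O(\phi\lambda^3)$, so $\sum_r\E\Omega_r\lesssim\phi\lambda^4m\Gamma$. Sum over the ordinary trials and multiply by $L/\alpha$. The growth trials add at most $L(m+1)$.
\end{proof}

\begin{corollary}
(a) Let $\beta=(1-1/\mathrm e-\varepsilon)(1-n^{-l})>0$, as in \cite{Wu}. Use IMM with accuracy $\varepsilon/2$ and failure probability $n^{-l}$. Then on every evolving network,
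\[
\Reg_\beta=\tilde O\big(KLmR^{\max\{0,1-k/2\}}/(\beta\varepsilon)\big).
\]
(b) With any oracle of ratio $\alpha$, $\Reg_\alpha=\tilde O\big(\alpha^{-1}L\sqrt{Km}\,R^{\max\{1/2,1-k/4\}}\big)$.
\end{corollary}

\begin{proof}
In (a), the oracle has ratio $(1-1/\mathrm e-\varepsilon/2)(1-n^{-l})\ge(1+\varepsilon/2)\beta$. For (b), Theorem \ref{thm:scaled} gives $\alpha\Reg_\alpha\le\varepsilon LR+\tilde O(KLm\Gamma/\varepsilon)$ for all $\varepsilon\in(0,1]$. Optimize $\varepsilon$, and use $\alpha\Reg_\alpha\le LR$ if the optimum exceeds $1$.
\end{proof}

{\bf Remark.} Part (b) is useful when the network is large compared with $R$. It extends the rates of \cite{Wu} from forests to all graphs, with $L\sqrt K$ in place of $C_*$.

\section{Lower Bounds}\label{sec:lower}

In this section $K=1$, and $c,C>0$ may depend on $h$, $\Sigma_0$ and $k$. Both bounds hold for every learner, even one that knows the future graphs.

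{\bf Construction.} For $M\ge2$ and $1\le\ell\le M$, the network $H(M,\ell)$ has candidates $u_1,\dots,u_M$ and two hubs. Each hub has $\ell-1$ private leaves, attached by fixed edges of weight $1$. Candidate $u_i$ has a drifting edge of weight $w_i$ to the first hub and a fixed edge of weight $1$ to the second. Its influenced size is $1+\ell+\ell w_i$, while any other node influences at most $\ell$ users. Here $m=\Theta(M)$ and $L=\Theta(\ell)$.

\subsection{Effects of Drift}

\begin{theorem}\label{thm:drift}
Let $0<k<2$ and $R\ge CM^{6/k}$. On the constant network $H(M,\ell)$,
\[
\Reg\ge c\sqrt{1-h+1/M}\;Lm\,R^{1-k/2}.
\]
The same bound holds on the forest of $M$ disjoint drifting edges, which has $L=2$ and no fixed edges.
\end{theorem}

Thus the exponent $1-k/2$ is optimal for every $h$, and the factor $Lm$ is optimal for every $h<1$.

\begin{proof}
We treat $H(M,\ell)$. For the forest, take $\ell=1$ and let the candidates be the tails of the edges. Put
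\[
\vartheta=1-h+1/M,\qquad\gamma=\frac1{10\phi M}\le\frac h{20},\qquad\tau=\lfloor c_0\sqrt\vartheta R^{k/2}\rfloor,
\]
where $c_0\le1/8$ is chosen below. Fix $r>R/2$ and $t=r-\tau\ge R/4$. The variance $d^2$ of $x_{i,r}-x_{i,t}$ lies between $\Sigma_0\tau R^{-k}$ and $16\tau R^{-k}$. For large $C$ we have $\tau\ge1$ and $Md^2/\gamma^2\le0.005$. In particular $2d\le\gamma$.

{\bf 1. A near-tie at trial $t$.}
For $i\ne j$, consider the event that $w_{i,t}\in[h-2\gamma,h-\gamma]$, that $w_{j,t}\in[w_{i,t}-d,w_{i,t})$, and that all other weights are at most $h-5\gamma$. These events are disjoint. By Lemma \ref{lem:prior}(a), each has probability at least $\phi_0^2\gamma d/2$. Their union therefore has probability at least $cMd$. Condition on $\mathcal F_t$ and on a value of $x_t$ in one of them.

{\bf 2. The learner cannot follow the tie.}
Let $P$ be the joint law of the increments and edge states in trials $t,\dots,r-1$, together with the learner's randomness. Define $P'$ in the same way, except that the states of edges $i$ and $j$ are drawn using their weights at trial $t$. Bernoulli laws satisfy
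\begin{equation}\label{eq:kl}
\mathrm{KL}(a\,\|\,b)\le\frac{(a-b)^2}{b(1-b)} .
\end{equation}
Therefore
\[
\mathrm{KL}(P\|P')\le\frac{2\tau d^2}{(h/2)(1-h+\gamma)}\le\frac{640\,\phi\,c_0^2}h .
\]
By Pinsker's inequality, we can choose $c_0$ so that the total variation distance is at most $0.005$.

Say that $i$ \emph{wins} if, from trial $t$ to trial $r$, $w_i$ rises and $w_j$ falls, each by an amount in $[d,2d]$. Define a win of $j$ symmetrically. Since $2d\le\gamma$, each win has probability at least $\Pr(1\le\mathcal N(0,1)\le2)^2>0.018$.

Under $P'$, the seed $S_r$ is independent of these two increments. So with $P'$-probability at least $0.018$, there is a winner and it is not seeded. Under $P$ this probability is at least $0.013$. By Chebyshev's inequality, some other weight exceeds $h-4\gamma$ at trial $r$ with probability at most $0.005$. Hence the learner loses at least $\ell d$ with probability at least $0.008$.

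{\bf 3. Conclusion.}
Trial $r$ has expected regret at least $c\ell Md^2$, which is of order $\ell M\sqrt\vartheta R^{-k/2}$. Sum over $r>R/2$.
\end{proof}

\subsection{Effects of Growth}
For $k\ge2$ the weights almost freeze. Nevertheless, each growth step can create a new tie.

\begin{theorem}\label{thm:growth}
Let $k\ge2$, $h<1$, $2\le J\le\ell\le M$ and $R\ge C(MJ)^3$. There is an evolving network with $m=\Theta(M)$, $L=\Theta(\ell)$ and $J$ growth trials, in which every change adds one leaf and one fixed edge, such that
\[
\Reg\ge c\,LmJ .
\]
\end{theorem}

\begin{proof}
{\bf 1. The network.}
Put $\gamma=(1-h)/(10\phi M)$ and $\eta=\gamma/(6J)$. Define thresholds
\[
\xi_0=h+\eta,\qquad\xi_j=h-\gamma-6j\eta\quad(1\le j<J).
\]
For $j\ge1$, the intervals $(\xi_j-3\eta,\xi_j+3\eta)$ are disjoint and lie in $Y=[h-2\gamma,h-\gamma]$.

Add to $H(M,\ell)$ a node $u_0$ with two hubs of its own, each again with $\ell-1$ leaves. Join $u_0$ to them by fixed edges of weights $1$ and $\xi_0$.

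The last $(J-1)\tau$ trials form epochs $1,\dots,J-1$, each of length $\tau=\lfloor R/(2J)\rfloor\ge\eta^{-2}$. The earlier trials, more than half of all, form epoch $0$. At the start of epoch $j\ge1$, attach a new leaf to the candidates' second hub by a fixed edge of weight $\ell(\xi_{j-1}-\xi_j)\le1$. Then throughout epoch $j\ge0$,
\[
I_r(\{u_i\})-I_r(\{u_0\})=\ell(w_{i,r}-\xi_j).
\]

{\bf 2. Reduction to one unknown.}
Let $\mathcal E_i$ be the event that
\begin{itemize}
\item[(i)] $|x_{i,r}-x_{i,R}|$ is at most $h/4$ for all $r$, and at most $\eta$ for all $r>R/2$;
\item[(ii)] every other candidate has weight at most $h-4\gamma$ for all $r>R/2$.
\end{itemize}
Read backwards from $R$, a walk is a Brownian motion observed at times below $2$. For $r>R/2$ these times are at most $2/R$. Brownian motion stays in $[-h/4,h/4]$ until time $2$ with a probability $p_h>0$.

By Kolmogorov's inequality, (i) has probability at least $p_h-2/(R\eta^2)\ge p_h/2$. Likewise, (ii) fails with probability at most $M(5\phi\gamma+2/(R\gamma^2))\le3/4$. The two conditions are independent, so $\Pr(\mathcal E_i)\ge p_h/8$.

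Condition on all increments and on the other candidates' initial values, such that $\mathcal E_i$ holds. The remaining unknown $y=x_{i,R}$ is Gaussian, with variance $\Sigma_0$ and mean within $h/4$ of $\overline w_0$. Its density on $Y$ is therefore at least $c$. For $y\in Y$, all weights of edge $i$ lie in $[h/2,h]$. Let $\Reg(y)\ge0$ denote the conditional regret.

{\bf 3. Cost of one threshold.}
Fix $j\ge1$ and $a\in(2\eta,3\eta)$, and put $y_\pm=\xi_j\pm a$. Let $N$ count the trials up to the end of epoch $j$ in which $u_i$ is seeded. Under $y_-$, each of these loses at least $\ell\eta$. Under $y_+$, each trial of epoch $j$ that does not seed $u_i$ loses at least $\ell\eta$.

Edge $i$ is observed only when $u_i$ is seeded. By (\ref{eq:kl}) and the chain rule, the laws of the history up to the end of epoch $j$ satisfy
\[
\mathrm{KL}(P_-\|P_+)\le\frac{72\,\eta^2\,\E_-N}{h(1-h)} .
\]
Put $c_1=h(1-h)/576$. If $\E_-N\ge c_1/\eta^2$, then $\Reg(y_-)\ge c_1\ell/\eta$.

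Otherwise the divergence is at most $1/8$, so the total variation distance is at most $1/4$. Markov's inequality gives $P_-(N\ge\tau/2)\le1/4$. Hence $P_+(N<\tau/2)\ge1/2$, and $\Reg(y_+)\ge\ell\eta\tau/4\ge\ell/(4\eta)$. In both cases,
\[
\Reg(y_-)+\Reg(y_+)\ge c_1\ell/\eta .
\]

{\bf 4. Conclusion.}
Integrating over $a$ and summing over $j$ gives $\int_Y\Reg(y)\,dy\ge c_1\ell(J-1)$. The $M$ events $\mathcal E_i\cap\{x_{i,R}\in Y\}$ are disjoint, so $\Reg\ge c\ell MJ$.
\end{proof}

\section{Conclusion}
The regret of evolving influence maximization has exponent $\max\{0,1-k/2\}$ in the number of trials, and posterior sampling attains it on every directed network. For one seed, a cap $h<1$ and long horizons, Theorem \ref{thm:main} matches the lower bounds in the network parameters as well, up to logarithms. Three questions remain open: whether the factor $K$ is needed, whether $J^{(k-1)/2}$ is needed for $1<k<2$, and where the dependence on $m$ lies between $\sqrt m$ and $m$ when $h=1$.

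\appendices

\section{Proofs for Lemmas \ref{lem:prior}, \ref{lem:conf} and \ref{lem:split}}\label{app:learn}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
(a) Given the increments, $x_{e,r}$ has a Gaussian density $g$ with variance $\Sigma_0$. Its reflection has density
\[
\sum_{j\in\mathbb Z}g(z+2hj)+\sum_{j\in\mathbb Z}g(-z+2hj).
\]
As $g$ is unimodal, each sum is at most $1/(2h)+\max g$, so the total is at most $\phi$. Some point $z+2hj$ lies within $h$ of the mean, which gives the lower bound $\phi_0$. Finally, $\int_0^h\iota\le2(1+\lambda)$.

(b) Reveal each cascade one edge at a time. The seeds, and the next edge to be revealed, depend only on earlier observations and on independent randomness. So, up to a factor not involving the walks, the likelihood of the history is a product with one term $w_{e,s}$ or $1-w_{e,s}$ per observation. It factorizes over edges, and so does the prior.
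\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
(a) By the maximal inequality for Gaussian sums, the drift of $e$ within its block exceeds $d_e$ with probability at most $2\mathrm e^{-3\lambda}=2\delta^3$.

Given all walks, the centered states of $e$ at its successive triggerings are martingale differences with range $1$. This is because triggering does not depend on the state of $e$ in that trial. By the Azuma--Hoeffding inequality, the sum of the first $N$ of them exceeds $\sqrt{2\lambda N}$ in absolute value with probability at most $2\delta^4$.

A union bound over $e$ and $N\le R$ gives total failure probability at most $2m\delta^3+2mR\delta^4\le\delta$. Outside these events, any two weights of $e$ in the block differ by at most $2d_e$, since reflection is $1$-Lipschitz. All of them are then within $2d_e+\sqrt{2\lambda/N}$ of $\hat w$, and hence of $\min(\hat w,h)$.

(b) Conditioning on all walks, $\mathcal F_r$ and $S_r$, we may replace $p_{S_r,e}(w_r)$ by the indicator that $e$ is triggered in trial $r$. Each triggering increases $N$ by one. Also $\rho_{e,r}^2\le32d_e^2+16\lambda/N$ for $N\ge1$. So on every run, the sum of $\rho_{e,r}^2$ over the triggerings in $T$ is at most $1+32|T|d_e^2+16\lambda(1+\ln R)$.
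\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Replace $z_s$ by $\max(z_s,1/R)$, which adds at most $1$ to the sum. The trials with $2^{-i-1}<z_s\le2^{-i}$ form an interval, and at most $1+\log_2R$ values of $i$ occur. Cut each such interval into blocks of length $2^i$ and at most one shorter block. Every block has $|T|\sum_{s\in T}z_s^2\le1$, and every block of full length has $\sum_{s\in T}z_s>1/2$.
\end{proof}

\section{Proof for Lemma \ref{lem:stop}}\label{app:stop}

\begin{proof}
We drop the subscript $S$. An outcome $o$ of the stopped cascade records the states it has found and whether it aborted. Its probability $\pi_o$ is multilinear in the tame coordinates. For a tame edge $e$, let $\hat p_e$ be the probability that $e$ is examined. On $B$, Definition \ref{def:stop} gives
\begin{equation}\label{eq:basic}
\hat p_e\le p_e,\qquad\sum_{e\text{ tame}}\hat p_e\omega_e\le A,\qquad\Pr(\text{abort})\le A/\theta .
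\end{equation}

{\bf Expected cost.} Run the true cascade with the same variables $U_e$. The cost is at most the total $\omega$ of the triggered tame edges, plus $\theta$ for each triggered wild edge with $U_e\in B_e$. Triggering of $e$ is independent of $U_e$, and wild edges have $\theta\rho_e\le\omega_e$. Hence $A\le\sum_ep_e\omega_e$.

{\bf First derivatives.} Let $Q=\sum_oc_o\pi_o$ with constants $c_o\in[0,c]$. The runs with $y_e=0$ and $y_e=1$ coincide unless $e$ is examined. So $|\partial_eQ|\le c\hat p_e$ on the whole cube. On $B$, (\ref{eq:rel}) also gives $|\partial_eQ|\le Q/v_e$. Multiplying the two bounds and using (\ref{eq:basic}),
\begin{equation}\label{eq:Q}
|\nabla Q|_B^2\le cQ\sum_{e\text{ tame}}\hat p_e\omega_e\le cQA .
\end{equation}
Taking $Q=A$ and $c=\theta$ completes (\ref{eq:A}).

{\bf Second derivatives.} Let $F=\sum_oc_o\pi_o$, where $c_o$ is the influenced size divided by $L$ if $o$ does not abort, and $0$ if it does. We have $|\partial_eF|\le\hat p_e$ on the cube. For distinct tame $e,e'$, applying (\ref{eq:rel}) to $\hat p_e$ gives
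\[
|\partial_e\partial_{e'}F|\le\hat p_e|_{y_{e'}=0}+\hat p_e|_{y_{e'}=1}\le\hat p_e/v_{e'} .
\]
Symmetrically, it is at most $\hat p_{e'}/v_e$. Thus $\rho_e^2\rho_{e'}^2(\partial_e\partial_{e'}F)^2\le\hat p_e\omega_e\,\hat p_{e'}\omega_{e'}$. All other second derivatives vanish, so (\ref{eq:basic}) gives (\ref{eq:hess}).

{\bf Aborted runs.} Hold the wild coordinates fixed in their intervals. Then
\[
D=f-F=\sum_{o\text{ aborts}}\pi_o\,g_o,
\]
where $g_o$ is the expected influenced size of the true cascade given $o$, divided by $L$. It is multilinear in the tame coordinates, with values in $[0,1]$. So $0\le D\le A/\theta$.

Split $\nabla D=\sum_og_o\nabla\pi_o+\sum_o\pi_o\nabla g_o$. For the first sum, apply (\ref{eq:Q}) with $c_o$ equal to the value of $g_o$ at the point under consideration, and $c_o=0$ on outcomes that do not abort. Its seminorm is at most $\sqrt{DA}\le A/\sqrt\theta$.

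For the second sum, evaluate $g_o$ on independent Bernoulli$(y_e)$ variables. Its variance is at most $1/4$, so Bessel's inequality gives
\[
\sum_{e\text{ tame}}y_e(1-y_e)(\partial_eg_o)^2\le\tfrac14 .
\]
Tame edges have $\rho_e^2\le\theta v_e\le2\theta y_e(1-y_e)$. Hence $|\nabla g_o|_B\le\sqrt\theta$, and the second sum has seminorm at most $\Pr(\text{abort})\sqrt\theta\le A/\sqrt\theta$. Since $\theta=1/(36q)$, this proves (\ref{eq:D}).

{\bf Rarely triggered edges.} Tame edges have $\rho_e^2\le\omega_e$. So
\[
|\mathbf 1_U\nabla F|_B^2\le\sum_{e\in U\text{ tame}}\hat p_e^2\,\omega_e\le\bar pA .
\]
Adding the bound on $|\nabla D|_B$ gives (\ref{eq:rare}).
\end{proof}

\section{Proof for Lemma \ref{lem:conc}}\label{app:conc}

We use two known inequalities \cite[Proposition 1 and Theorem 2]{BBLM}. Let $Z$ be a function of independent variables $W_e$, and let $Z'_e$ be its value after $W_e$ is resampled. Then $\mathrm{Var}\,Z\le\frac12\sum_e\E(Z-Z_e')^2$. Moreover, for real $q\ge2$,
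\[
\|(Z-\E Z)_+\|_q\le\sqrt{3q}\,\big\|\sqrt{V^+}\big\|_q,\qquad V^+=\E\Big[\sum_e(Z-Z'_e)_+^2\,\Big|\,W\Big].
\]

\begin{proof}
Let $Q$ be a multilinear function of the tame coordinates with values in a Euclidean space. Put
\[
Z=|Q(W)-Q(u)|,\qquad\Lambda^2=\sum_{e\text{ tame}}\rho_e^2|\partial_eQ(W)|^2 .
\]
Resampling $W_e$ moves $Q$ by at most $\rho_e|\partial_eQ(W)|$, so $V^+\le\Lambda^2$. Since $Q(u)=\E Q(W)$, the variance bound for each component gives $\E Z^2\le\frac12\E\Lambda^2$. Therefore
\begin{equation}\label{eq:moment}
\|Z\|_q\le3\sqrt q\,\|\Lambda\|_q .
\end{equation}
We apply this three times.

First take $Q=A_S$. By (\ref{eq:A}) and $3\sqrt{q\theta}=1/2$, we get $\|A_S(W)\|_q\le A_S(u)+\frac12\|A_S(W)\|_q$. Hence
\begin{equation}\label{eq:stable}
\|A_S(W)\|_q\le2A_S(u).
\end{equation}

Next take $Q=(\rho_e\partial_eF_S)_{e\text{ tame}}$. By (\ref{eq:hess}) and (\ref{eq:stable}),
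\begin{equation}\label{eq:gradF}
\big\|\,|\nabla F_S(W)-\nabla F_S(u)|_B\big\|_q\le6\sqrt q\,A_S(u).
\end{equation}
By (\ref{eq:D}) and (\ref{eq:stable}), the same holds for $f_S$ with $42$ in place of $6$. This is (\ref{eq:grad}) in $L^q$ norm.

Finally take $Q=F_S-F_{S'}$, and write $\bar A=A_S(u)+A_{S'}(u)$. By (\ref{eq:gradF}) and (\ref{eq:D}),
\[
\|\Lambda\|_q\le|\nabla g(u)|_B+18\sqrt q\,\bar A .
\]
By (\ref{eq:D}) and (\ref{eq:stable}), the change of $D_S-D_{S'}$ from $u$ to $W$ has $L^q$ norm at most $108q\bar A$. Together with (\ref{eq:moment}), this is (\ref{eq:val}) in $L^q$ norm.

There are at most $2n^{2K}$ random variables to control. By Markov's inequality, each exceeds $\mathrm e$ times its $L^q$ norm with probability at most $\mathrm e^{-q}=\delta^{3K}$. A union bound finishes the proof, as $2n^{2K}\delta^{3K}\le\delta$.
\end{proof}

\section{Proof for Lemma \ref{lem:change}}\label{app:change}

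\begin{proof}
Put $b_e=\min(y_e,h-y_e)$. By treating $d\le\delta$ and $d>\delta$ separately, we see that every $d>0$ satisfies
\begin{equation}\label{eq:bd}
\frac{d^2}{\max\{d,b_e\}}\le\delta+d^2\iota(y_e).
\end{equation}

(a) We have $b_e\le v_e+\rho_e$, so $\max\{\rho_e,b_e\}\le2\max\{v_e,\rho_e\}$. Apply (\ref{eq:bd}) with $d=\rho_e$.

(b) Let $P_y$ be the law of independent Bernoulli$(y_e)$ variables, so that $Q(y)=\sum_zQ(z)P_y(z)$. Pointwise, $P_y\le2P_{y'}+2(\sqrt{P_y}-\sqrt{P_{y'}})^2$. Put
\[
H_e=\big(\sqrt{y_e}-\sqrt{y'_e}\big)^2+\big(\sqrt{1-y_e}-\sqrt{1-y'_e}\big)^2 .
\]
Then
\[
\sum_z\Big(\sqrt{P_y(z)}-\sqrt{P_{y'}(z)}\Big)^2=2-2\prod_e(1-H_e/2)\le\sum_eH_e .
\]
With $d=|y_e-y_e'|$, each of the two terms of $H_e$ is at most $d^2/\max\{d,b_e\}$. Now apply (\ref{eq:bd}).
\end{proof}

\section{Sampling from the Posterior}\label{app:impl}

Suppose $m$ and $R$ are given, and let $\eta=1/(mR^4)$. Round the initial value and each increment of every walk to the nearest point of $\eta\mathbb Z\cap[-1/\eta,1/\eta]$, and compute likelihoods from the rounded walk. That walk is a Markov chain with $O(R/\eta^2)$ states. A posterior path can therefore be drawn in polynomial time by forward filtering and backward sampling. The unrounded variables are then drawn from their Gaussian laws restricted to the rounding cells.

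Rounding changes each weight by $O(\eta R)$ in expectation. For any learner, it thus changes the joint law of the walks and the history by $O(\eta mR^2)$ in total variation. The two posteriors are within $O(\eta mR^2)$ of each other on average. So the exact and the approximate algorithm can be coupled to agree in all trials, except with probability $O(\eta mR^3)=O(1/R)$. This changes the total expected influenced size by $O(L)$, which all our upper bounds absorb.

\end{document}
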